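\documentclass[onecolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{Kulhav\'y--K\'arn\'y Directional Forgetting Can Burst under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far the stability guarantee of Kulhav\'y--K\'arn\'y directional forgetting can be improved under persistent excitation. For two parameters and every forgetting factor, we construct bounded, persistently exciting data on which the covariance matrix stays bounded, yet uniform stability fails and a suitable noise of arbitrarily small amplitude makes the estimate unbounded. The worst-case overshoot and noise gain grow in time with exponent $1/2-\Theta(\sqrt{\gamma/s^3})$, and the worst-case noise-free error decays with exponent $\Theta(\sqrt{\gamma/s^3})$. Here $\gamma$ and $s\ge2$ are the level and order of excitation, $\gamma/s$ is sufficiently small, and the bounds on the data and covariance are constants determined by the forgetting factor. The upper bounds hold for a general class of forgetting algorithms with bounded covariance. The bursts also occur when the data switch between two sinusoidal signals.
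\end{abstract}
\end{frontmatter}

\section{Introduction}

Recursive least squares (RLS) with forgetting is a standard way to estimate parameters that may change. Exponential forgetting (EF) discounts all old information at one rate, and converges exponentially when the observed data are bounded and persistently exciting (PE) \cite{Johnstone}. Without excitation its covariance matrix can grow without bound, which is called estimator windup. Drift and bursts of the estimate under small disturbances are likewise usually traced to a lack of excitation \cite{Anderson,Sethares}.

Directional forgetting (DF) was introduced as a remedy for windup. The algorithm of Kulhav\'y and K\'arn\'y \cite{KK}, called DF$^1$ as in \cite{ShinLee}, changes the information matrix only by a multiple of the outer product of the current data vector. Bittanti, Bolzern and Campi \cite{BBC1} proved that, for bounded PE data, its covariance is bounded from above and its noise-free estimate converges. They also recognised that a lower bound on the covariance and exponential convergence are not guaranteed, and proposed a modification \cite{BBC2}. A different DF algorithm, with two-sided covariance bounds, is studied in \cite{Cao,SIFt}.

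Shin and Lee \cite{ShinLee} proposed an EF algorithm with two-sided covariance bounds and compared it with the earlier ones. They associate the upper bound with protection from noise, and the lower bound with the ability to adapt. In their Theorem 2 and Table 1, DF$^1$ is the only algorithm credited under PE with plain stability, as opposed to uniform or exponential stability. They infer that DF may converge more slowly. Since they compare sufficient conditions, it remains possible that the weak guarantee reflects only the analysis.

The later theory of Lai and Bernstein \cite{GFRLS}, which extends \cite{Parkum}, has the same gap. For bounded PE data and forgetting that only removes information, an upper bound on the covariance gives asymptotic stability \cite[Theorem 2]{GFRLS}. Their results on uniform stability and on robustness to bounded noise also assume a lower bound \cite[Theorems 2 and 3]{GFRLS}.

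This paper shows that both properties fail for DF$^1$, and finds by how much. Theorem \ref{thm:upper} treats a general forgetting algorithm with bounded PE data and covariance bounded from above. The noise-free error is $O(t^{-\eta})$, and the overshoot and noise gain are $O(t^{1/2-\eta})$. For fixed bounds on the data and covariance, $\eta$ is of order $\sqrt{\gamma/s^3}$, where $\gamma$ and $s$ are the level and order of excitation.

Theorem \ref{thm:lower} shows that DF$^1$ with two parameters attains all three exponents, up to a factor in $\eta$ that depends only on the forgetting factor. This holds for every $s\ge2$ when $\gamma/s$ is sufficiently small. It also holds for a whole family of rank-one forgetting rules, defined in Section \ref{sec:prelim}. Thus the guarantee for DF$^1$ in \cite{ShinLee} cannot be raised to uniform stability, and a bounded covariance does not prevent bursts even under PE. On these data DF$^1$ is worse in all three respects than RLS without forgetting. To our knowledge, neither the bursts under PE nor these exponents have been established before.

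Section \ref{sec:prelim} defines the algorithms and performance measures. Section \ref{sec:general} proves the upper bounds, and Section \ref{sec:worst} constructs the matching data. Section \ref{sec:sin} obtains the same behaviour from sinusoidal data, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

For $t\ge1$, let $y(t)=\phi^T(t)\theta+w(t)$, where $\phi(t)\in\mathbb R^n$ is the observed data, $\theta$ a constant parameter, and $w(t)$ the noise. Let $R(t)>0$ be the symmetric information matrix and $P(t)=R^{-1}(t)$ the covariance matrix. The estimate is updated by
\begin{equation}
\label{eq:update}
\hat\theta(t)=\hat\theta(t-1)+\frac{P(t-1)\phi(t)}{1+r(t)}\big[y(t)-\phi^T(t)\hat\theta(t-1)\big],
\qquad r(t)=\phi^T(t)P(t-1)\phi(t).
\end{equation}
A \emph{forgetting algorithm} is any choice of the matrices $R(t)$ that does not depend on the outputs and satisfies
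\begin{equation}
\label{eq:proper}
0<R(t)\le R(t-1)+\phi(t)\phi^T(t).
\end{equation}
This covers EF, and the algorithm of \cite{ShinLee} under the tuning condition of its Corollary 1, if $R(t-1)$ is read as the information matrix after the forgetting step of time $t$.

A \emph{rank-one DF rule} is a forgetting algorithm of the form
\begin{equation}
\label{eq:df}
R(t)=R(t-1)+\beta(r(t))\,\phi(t)\phi^T(t),
\end{equation}
where $\beta$ is continuous on $(0,\infty)$, satisfies $-1/r<\beta(r)\le1$, and takes both positive and negative values. If $\phi(t)=0$, the matrix is left unchanged. DF$^1$ with forgetting factor $\mu\in(0,1)$ is the case
\begin{equation}
\label{eq:kk}
\beta(r)=\mu-\frac{1-\mu}{r},\qquad\text{for which}\qquad 1+r\beta(r)=\mu(1+r).
\end{equation}
The DF algorithm of \cite{Cao,SIFt} is not of this form, and our lower bounds do not concern it.

\begin{definition}[PE]
The data are PE of order $s$ and level $\gamma>0$ if $\sum_{i=t-s+1}^{t}\phi(i)\phi^T(i)\ge\gamma I$ for all $t\ge s$.
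\end{definition}

With $Q(t)=[R(t-1)+\phi(t)\phi^T(t)]^{-1}$, the error $\tilde\theta=\hat\theta-\theta$ obeys
\begin{equation}
\label{eq:error}
\tilde\theta(t)=A(t)\tilde\theta(t-1)+Q(t)\phi(t)w(t),
\qquad A(t)=I-Q(t)\phi(t)\phi^T(t)=Q(t)R(t-1).
\end{equation}
The transition matrix $\Phi(t,j)=A(t)\cdots A(j+1)$ is invertible. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $e_i$ for the coordinate vectors. The noise-free error, the overshoot and the noise gain are
\[
E(t)=\|\Phi(t,0)\|,\qquad
M(t)=\sup_{t'\ge t}\|\Phi(t',t)\|,\qquad
\Gamma(t)=\sup\big\{|\tilde\theta(t)|:\tilde\theta(0)=0,\ \sup_j|w(j)|\le1\big\}.
\]
Thus $M(t)$ is the largest factor by which a parameter jump at time $t$ can later be amplified. Uniform stability is equivalent to boundedness of $M$.

For a noise-free solution $x(t)=A(t)x(t-1)$, we use the usual Lyapunov function $V(t)=x^T(t)R(t)x(t)$ and the prediction error $e(t)=\phi^T(t)x(t-1)$.

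\begin{lemma}
\label{lm:V}
Every forgetting algorithm satisfies $V(t-1)-V(t)\ge e^2(t)/(1+r(t))$. A rank-one DF rule satisfies
\[
V(t-1)-V(t)=\frac{2+r(t)-\beta(r(t))}{(1+r(t))^2}\,e^2(t).
\]
\end{lemma}
\begin{pf}
From $x(t)=x(t-1)-P(t-1)\phi e/(1+r)$ we obtain
\[
\phi^Tx(t)=\frac{e}{1+r},\qquad x^T(t)R(t-1)x(t)=V(t-1)-\frac{(2+r)e^2}{(1+r)^2}.
\]
Now apply \eqn{eq:proper} or \eqn{eq:df}, respectively.
\end{pf}

\section{Analysis of General Forgetting Algorithms}
\label{sec:general}

\subsection{Information Matrix Boundedness}

This section uses the following assumption, with constants $a,c>0$.
\begin{itemize}
\item[(A)] The data are PE of order $s$ and level $\gamma$, and $|\phi(t)|^2\le c$ and $R(t)\ge aI$ for all $t$.
\end{itemize}
No uniform upper bound on $R(t)$ is assumed. \eqn{eq:proper} gives only
\begin{equation}
\label{eq:linear}
\|R(t)\|\le\|R(0)\|+ct.
\end{equation}
For DF$^1$, the lower bound in (A) follows from PE \cite{BBC1}. We include the short proof.

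\begin{lemma}[Lower boundedness of $R(t)$ in DF$^1$]
\label{lm:LB}
For PE data, DF$^1$ satisfies $R(t)\ge\mu^s\min\{\gamma,\lambda_{\min}(R(0))\}I$.
\end{lemma}
\begin{pf}
The Cauchy--Schwarz inequality gives $\phi(t)\phi^T(t)\le r(t)R(t-1)$. Hence $R(t)\ge\mu[R(t-1)+\phi(t)\phi^T(t)]$. Iterate this inequality $\min\{s,t\}$ times.
\end{pf}

\subsection{Stability Characteristics}

Define
\begin{equation}
\label{eq:eta}
\kappa=\sqrt{\frac{\gamma}{2cs(1+cs^2/a)}},\qquad \eta=\frac{\kappa}{4+2\kappa}.
\end{equation}
Since $\gamma\le cs$, we have $\kappa\le1$ and $\kappa/6\le\eta\le\kappa/4$.

All three performance measures can be read from the adjoint system. Fix $t$ and a unit vector $v$, and for $j\le t$ put
\[
\ell(j)=\Phi^T(t,j)v,\qquad p(j)=P(j)\ell(j),\qquad U(j)=\ell^T(j)p(j)>0,\qquad h(j)=\phi^T(j)p(j-1).
\]

\begin{lemma}[Adjoint dissipation]
\label{lm:adjoint}
Suppose a forgetting algorithm satisfies (A). Then, for $1\le j\le t$,
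\begin{equation}
\label{eq:adj1}
\ell(j)-\ell(j-1)=\phi(j)h(j),\qquad U(j)-U(j-1)\ge h^2(j)+a|p(j)-p(j-1)|^2,
\end{equation}
and for $s\le j\le t$,
\begin{equation}
\label{eq:adj2}
U(j)-U(j-s)\ge\kappa^2cs\,|p(j)|^2.
\end{equation}
If $\tilde\theta(0)=0$, then $v^T\tilde\theta(t)=\sum_{j=1}^th(j)w(j)$.
\end{lemma}
\begin{pf}
Since $\ell(j-1)=R(j-1)Q(j)\ell(j)$, we have $p(j-1)=Q(j)\ell(j)$. This gives the identity in \eqn{eq:adj1} and, by \eqn{eq:error}, the last assertion.

The matrix $Z=P(j)-Q(j)$ satisfies $0\le Z\le I/a$, so $Z\ge aZ^2$. Moreover,
\[
p(j)-p(j-1)=Z\ell(j),\qquad U(j)-U(j-1)=\ell^T(j)Z\ell(j)+h^2(j).
\]
The inequality in \eqn{eq:adj1} follows.

Let $D=U(j)-U(j-s)$. For $j-s<i\le j$, that inequality gives $|p(j)-p(i-1)|^2\le sD/a$. Therefore
\[
\gamma|p(j)|^2\le\sum_{i=j-s+1}^{j}\big(h(i)+\phi^T(i)[p(j)-p(i-1)]\big)^2\le2(1+cs^2/a)D,
\]
which is \eqn{eq:adj2}.
\end{pf}

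\begin{theorem}[Upper bounds]
\label{thm:upper}
Suppose a forgetting algorithm satisfies (A). There is a constant $C$, depending only on $a,c,\gamma,s$ and $\|R(0)\|$, such that for all $t\ge1$,
\[
E(t)\le Ct^{-\eta},\qquad M(t)\le Ct^{1/2-\eta},\qquad \Gamma(t)\le Ct^{1/2-\eta}.
\]
In addition, $\sum_tE^2(t)<\infty$.
\end{theorem}
\begin{pf}
The value of $C$ may change from line to line. Let $j_k=t-ks$ for $0\le k\le\lfloor t/s\rfloor$, and put
\[
U_k=U(j_k),\qquad D_k=U_k-U_{k+1},\qquad L_k=1+\sqrt{cs}\sum_{i<k}\sqrt{D_i},
\]
where $D_k$ is defined for $k<\lfloor t/s\rfloor$. By \eqn{eq:adj1} and the Cauchy--Schwarz inequality, $|\ell(j_k)|\le L_k$. Hence $U_k\le L_k|p(j_k)|$, and \eqn{eq:adj2} yields
\begin{equation}
\label{eq:key}
\sqrt{D_k}\ge\kappa\sqrt{cs}\,U_k/L_k.
\end{equation}
As in {\L}ojasiewicz's bound on the length of a gradient trajectory, we write $\sqrt{D_k}=D_k/\sqrt{D_k}$ and obtain
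\[
\log\frac{L_{k+1}}{L_k}\le\frac{\sqrt{cs}\,D_k}{L_k\sqrt{D_k}}\le\frac{D_k}{\kappa U_k}\le\frac1\kappa\log\frac{U_k}{U_{k+1}}.
\]
Consequently,
\begin{equation}
\label{eq:invariant}
L_k^\kappa U_k\le U_0\le1/a.
\end{equation}

\emph{Overshoot.} We have $|\ell(j)|^2\le\|R(j)\|U(j)$. Eqns.~(\ref{eq:linear}) and (\ref{eq:invariant}) thus give $|\ell(j_k)|^{2+\kappa}\le C(1+j_k)$. Every $j\in[0,t]$ satisfies $j\le j_k<j+s$ for some $k$, and $\|A(i)\|\le1+c/a$ for all $i$. Hence $|\ell(j)|\le C(1+j)^{1/(2+\kappa)}$, uniformly in $t$ and $v$. Since $1/(2+\kappa)=1/2-\eta$, this bounds $M$.

\emph{Noise-free error.} Substituting \eqn{eq:invariant} into \eqn{eq:key} gives $D_k\ge C^{-1}U_k^{2+2/\kappa}$. Since $1+2/\kappa=1/(2\eta)$, convexity implies $U_{k+1}^{-1/(2\eta)}-U_k^{-1/(2\eta)}\ge C^{-1}$. Summing, and using monotonicity of $U$, we obtain
\begin{equation}
\label{eq:decay}
U(j)\le C(1+t-j)^{-2\eta},\qquad0\le j\le t.
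\end{equation}
The case $j=0$ bounds $|\ell(0)|$, and hence $E(t)$.

\emph{Noise gain.} By Lemma \ref{lm:adjoint}, $\Gamma(t)=\sup_v\sum_{j=1}^t|h(j)|$. Consider the indices with $2^i\le1+t-j<2^{i+1}$. By Eqns.~(\ref{eq:adj1}) and (\ref{eq:decay}), the sum of $h^2(j)$ over them is at most $C2^{-2\eta i}$. The sum of $|h(j)|$ is therefore at most $C2^{i(1/2-\eta)}$. Adding these bounds for $2^i\le t$ bounds $\Gamma(t)$.

\emph{Summability.} This part is the classical argument. For a noise-free solution, Lemma \ref{lm:V} gives $\sum_te^2(t)\le(1+c/a)V(0)$. Also, $|x(i)-x(i-1)|\le\sqrt c\,|e(i)|/a$. Thus
\[
\gamma|x(j)|^2\le\sum_{i=j+1}^{j+s}\big(\phi^T(i)x(j)\big)^2\le C\sum_{i=j+1}^{j+s}e^2(i).
\]
Sum over $j$ and over $x(0)=e_1,\dots,e_n$.
\end{pf}

\begin{remark}
\label{rem:good}
If also $R(t)\le bI$, then $U(j)\le b|p(j)|^2$, and \eqn{eq:adj2} makes $U_k$ decay geometrically. Then $E$ decays exponentially, and $M$ and $\Gamma$ are bounded. This is the known behaviour \cite{Parkum,GFRLS} of EF and of the algorithm of \cite{ShinLee} under PE. Without forgetting, $\Phi(t,j)=P(t)R(j)$ and the noise response is $P(t)\sum_{j\le t}\phi(j)w(j)$. Bounded PE data then give $E(t)=O(1/t)$, again with $M$ and $\Gamma$ bounded.
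\end{remark}

\section{Worst-Case Observed Data}
\label{sec:worst}

This section shows that rank-one DF rules attain the exponents of Theorem \ref{thm:upper}, up to a constant factor in $\eta$. We use the following terminology.

\begin{definition}
The data are \emph{$\varepsilon$-critical} for an algorithm if there is a noise sequence with values $\pm1$ such that, with $\tilde\theta(0)=0$, each of the inequalities
\[
E(t)\ge t^{-\varepsilon},\qquad M(t)\ge t^{1/2-\varepsilon},\qquad|\tilde\theta(t)|\ge t^{1/2-\varepsilon}
\]
holds for infinitely many $t$.
\end{definition}

The construction combines two effects. First, a cycle in the size and direction of the data can add information about one parameter, and a second cycle can remove it. Second, $V$ hardly decreases when the direction turns slowly. The latter effect is known for gradient algorithms; see \cite{Chitour} and the references there. When information is removed while $V$ is almost conserved, the error must grow.

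\subsection{Information Matrix Growth and Decay}

Let $n=2$, and write
\[
R=\Lambda\begin{bmatrix}1\\ \tau\end{bmatrix}\begin{bmatrix}1&\tau\end{bmatrix}+\rho\,e_2e_2^T,
\qquad \Lambda=R_{11},\quad\tau=\frac{R_{12}}{R_{11}},\quad\rho=\frac{\det R}{R_{11}}.
\]
Put $\psi(t)=\phi_2(t)-\tau(t-1)\phi_1(t)$ and $z(t)=\phi_1(t)/\psi(t)$. In one-step formulas, the state is taken at time $t-1$, the data at time $t$, and a subscript $+$ marks the new state. Then
\begin{equation}
\label{eq:Pphi}
P\phi=\frac{\phi_1}{\Lambda}e_1+\frac\psi\rho\begin{bmatrix}-\tau\\1\end{bmatrix},\qquad r=\frac{\phi_1^2}{\Lambda}+\frac{\psi^2}{\rho}.
\end{equation}
Since $\det R_+=(1+r\beta)\det R$, \eqn{eq:df} becomes
\begin{equation}
\label{eq:coords}
\Lambda_+=\Lambda+\beta\phi_1^2,\qquad\tau_+=\tau+\frac{\beta\phi_1\psi}{\Lambda_+},\qquad\rho_+=(1+r\beta)\rho\frac{\Lambda}{\Lambda_+}.
\end{equation}

Let $N$ be a multiple of $4$. Block $k$ consists of the times $kN<t\le(k+1)N$ and carries a sign $\sigma_k\in\{-1,1\}$. Write $\Lambda_k=\Lambda(kN)$.

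\begin{definition}[Regularity]
Let $B\ge1$. Block $k$ is \emph{$B$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $\Lambda(t)\ge N^4/2$, $|\tau(t)|\le1$ and $1/B\le\rho(t)\le B$ for $kN\le t\le(k+1)N$.
\item[(R2)] $|\phi(t)|\le B$, $|\beta(r(t))|\le B$ and $\psi(t)\ge1/B$ throughout the block.
\item[(R3)] Consecutive terms of the list $0,z(kN+1),\dots,z((k+1)N),0$ differ by at most $B/N$.
\item[(R4)] $1/B\le\sigma_k(\Lambda_{k+1}-\Lambda_k)\le B$.
\end{itemize}
A \emph{$B$-regular design} consists of fixed data up to a time $S_0=k_0N$ with $\Lambda_{k_0}\ge N^4$, and a rule that generates each later block from its sign and the past. For every choice of signs, each block $k\ge k_0$ must be $B$-regular provided that $\Lambda_j\ge N^4$ for $k_0\le j\le k$.
\end{definition}

For $N^4\ge2B$, condition (R1) implies
\begin{equation}
\label{eq:eigs}
\|R\|\le\operatorname{tr}R\le3\Lambda,\qquad\lambda_{\min}(R)\ge\frac{\det R}{\operatorname{tr}R}\ge\frac1{3B}.
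\end{equation}

\begin{lemma}[Control of $R(t)$]
\label{lm:design}
For each rank-one DF rule there are constants $B,c,b>0$, depending only on $\beta$, such that a $B$-regular design with $R(0)=I$ exists for every sufficiently large $N$. As long as $\Lambda_k\ge1$, it satisfies $1/c\le|\phi(t)|^2\le c$ and $R(t)\ge I/2$. Its data are then PE of order $s$ and level $bs^3/N^2$ for every $2\le s\le N$.
\end{lemma}
\begin{pf}
The function $r\beta(r)$ is continuous and takes both signs. Hence there are $\nu\in(0,1/8]$ and a compact interval $J\subset(0,\infty)$ on which it takes every value in $[-4\nu,4\nu]$.

Let $z^\circ$ be the $N$-periodic triangular wave with values $0,1,0,-1,0$ at $0,N/4,N/2,3N/4,N$. Put $q(t)=[z^\circ(t),1]^T$. In block $k$, let
\[
\nu_t=\begin{cases}
\sigma_k\nu,&t-kN\in\{N/4,3N/4\},\\
-\sigma_k\nu,&t-kN\in\{N/2,N\},\\
0,&\text{otherwise}.
\end{cases}
\]
We shall choose the data so that $R(t)=R(t-1)+\nu_tq(t)q^T(t)$. Under this recursion, the successive nonzero values of $R(t)-R(kN)$ within a block are $\sigma_k\nu$ times
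\[
\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
\begin{bmatrix}1&1\\1&0\end{bmatrix},\quad
\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}2&0\\0&0\end{bmatrix}.
\]
Thus $R(kN)=\operatorname{diag}(\Lambda_k,1)$, $\Lambda_{k+1}=\Lambda_k+2\nu\sigma_k$, and $\|R(t)-R(kN)\|\le1/4$.

While $\Lambda_k\ge1$, it follows that $R(t)\ge3I/4$ and $R_{22}(t)\le5/4$. Hence $d(t)=q^T(t)P(t-1)q(t)$ lies in $[1/2,4]$, where the lower bound uses $1=(q^Te_2)^2\le d\,R_{22}$. Choose $r\in J$ with $r\beta(r)=\nu_td(t)$, and set
\[
\phi(t)=\sqrt{r/d(t)}\;q(t).
\]
Then $r(t)=r$ and $\beta(r)\phi\phi^T=\nu_tqq^T$, as required. The factor $r/d(t)$ lies between two positive constants that depend only on $\beta$.

Use the sign $+1$ until $\Lambda_k\ge N^4$, and call that time $S_0$. In any block with $\Lambda_k\ge N^4$, we have $|\tau|\le N^{-4}$, $1/2\le\rho\le2$, and
\[
\psi=\sqrt{r/d}\,(1-\tau z^\circ),\qquad z=\frac{z^\circ}{1-\tau z^\circ}=z^\circ+O(N^{-4}).
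\]
Conditions (R1)--(R4) follow, with $B$ depending only on $\beta$.

Finally, a window of $s\le N$ consecutive times contains at most two turning points of $z^\circ$. It therefore contains $l\ge\max\{2,s/3\}$ consecutive times on which $z^\circ$ is affine with slope $\pm4/N$. Over these times, $\sum qq^T$ has trace at most $2l$ and determinant
\[
\frac{4l^2(l^2-1)}{3N^2}\ge\frac{l^4}{N^2}.
\]
Its smallest eigenvalue is at least $l^3/(2N^2)\ge s^3/(54N^2)$. Multiplying by the lower bound on $r/d$ proves the PE claim.
\end{pf}

\subsection{Stability Characteristics}

\begin{lemma}[Near conservation of $V$]
\label{lm:conserve}
For each $B$ there are constants $N_B,C_B>0$ with the following property. Let $N\ge N_B$, and let $t_1<t_2$ be multiples of $N$ between which all blocks are $B$-regular for a rank-one DF rule. Then, in each of these blocks, the solution $x(t)=\Phi(t,t_1)e_1$ satisfies
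\[
\log\frac{V(kN)}{V((k+1)N)}\le\frac{C_B}{N}\left|\log\frac{\Lambda_{k+1}}{\Lambda_k}\right|.
\]
\end{lemma}
\begin{pf}
All implied constants depend only on $B$. Put $X=x_1+\tau x_2$ and $\zeta=-x_2/X$. Then
\[
V=\Lambda X^2+\rho x_2^2,\qquad e=\phi_1X+\psi x_2=X\psi(z-\zeta).
\]
By (R1), (R2) and \eqn{eq:Pphi}, the number $g=\psi^2/(\rho(1+r))$ lies in $[g_0,1]$ for some $g_0=g_0(B)>0$. Set $H=3B/g_0$. We claim that
\begin{equation}
\label{eq:cone}
X(t-1)\ne0,\qquad|z(t)-\zeta(t-1)|\le H/N\qquad(t_1<t\le t_2).
\end{equation}

For $t=t_1+1$ this follows from $X(t_1)=1$, $\zeta(t_1)=0$ and (R3). Suppose it holds at $t<t_2$. Then $z$ and $\zeta$ are $O(1)$, and Eqns.~(\ref{eq:Pphi}) and (\ref{eq:coords}) give
\begin{align*}
(x_2)_+&=-X[\zeta+g(z-\zeta)],\\
X_+&=X-\frac{\phi_1e}{\Lambda(1+r)}+(\tau_+-\tau)(x_2)_+=X\,[1+O(N^{-4})].
\end{align*}
Thus $X_+\ne0$ and $\zeta_+=\zeta+g(z-\zeta)+O(N^{-4})$. By (R3), $|z(t+1)-z(t)|\le2B/N$, also across block boundaries. Hence, for large $N$,
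\[
|z(t+1)-\zeta(t)|\le(1-g_0)\frac HN+\frac{2B}N+O(N^{-4})\le\frac HN.
\]
This proves \eqn{eq:cone}.

It follows that $e^2=O(X^2/N^2)=O(V/(N^2\Lambda))$. Within block $k$, $\Lambda$ changes by $O(N)$, so it stays between $\Lambda_k/2$ and $2\Lambda_k$. By Lemma \ref{lm:V}, $\log V$ decreases over the block by $O(1/(N\Lambda_k))$. On the other hand, (R4) gives $|\log(\Lambda_{k+1}/\Lambda_k)|\ge1/(2B\Lambda_k)$.
\end{pf}

\begin{proposition}
\label{prop:burst}
Consider a $B$-regular design for a rank-one DF rule, with $N$ sufficiently large in terms of $B$. Let $\varepsilon=2C_B/N$.
\begin{itemize}
\item[(i)] If all signs after $S_0$ are $+1$, then $E(t)\ge t^{-1/2-\varepsilon}$ for all large $t$.
\item[(ii)] Some choice of signs keeps $\Lambda_k\ge N^4$ after $S_0$ and makes the data $\varepsilon$-critical.
\end{itemize}
\end{proposition}
\begin{pf}
Let $\alpha=C_B/N$. Since $\Phi(S_0,0)$ is invertible, $E(t)$ is at least a positive constant times $|\Phi(t,S_0)e_1|$.

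(i) By (R4), $\Lambda_k$ grows linearly in $k$. Apply Lemma \ref{lm:conserve} from $S_0$. Together with monotonicity of $V$, it bounds $V(t)$ below by a positive multiple of $t^{-\alpha}$. By \eqn{eq:eigs}, $|x(t)|^2$ is at least a positive multiple of $t^{-1-\alpha}$. This proves (i).

(ii) Choose the noise up to $S_0$ to be $1$. Suppose the signs and noise have been fixed up to a multiple $S_{i-1}$ of $N$, with $\Lambda(S_{i-1})\ge N^4$. Use the sign $+1$ until a large multiple $T_i$ of $N$. Then use the sign $-1$ until the first block end $S_i$ at which $\Lambda(S_i)<N^4+B$. By (R4), $\Lambda(S_i)\ge N^4$, so all these blocks are regular.

In what follows, $b_1,b_2$ are positive constants that may depend on $N$, $B$ and the history up to $S_{i-1}$, but not on $T_i$. By (R4), both $\Lambda(T_i)$ and $S_i$ lie between positive multiples of $T_i$ as $T_i\to\infty$. By \eqn{eq:eigs}, the eigenvalues of $R(S_i)$ lie between positive constants.

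The solution started from $e_1$ at $T_i$ has $V(T_i)=\Lambda(T_i)$. Applying Lemma \ref{lm:conserve} once from $T_i$ and once from $S_0$ therefore gives
\begin{equation}
\label{eq:burst}
|\Phi(S_i,T_i)e_1|^2\ge b_1T_i^{1-\alpha},\qquad|\Phi(S_i,S_0)e_1|^2\ge b_2T_i^{-2\alpha}.
\end{equation}
Hence $M(T_i)\ge T_i^{1/2-\varepsilon}$ and $E(S_i)\ge S_i^{-\varepsilon}$ if $T_i$ is large enough.

Next try the noise $w(t)=\phi_1(t)/B$ on $(S_{i-1},T_i]$ and $w(t)=0$ on $(T_i,S_i]$. It satisfies $|w|\le1$. On the first interval, $\tilde\theta-e_1/B$ obeys the noise-free recursion. Thus
\[
\tilde\theta(S_i)=B^{-1}\Phi(S_i,T_i)e_1+\Phi(S_i,S_{i-1})\big[\tilde\theta(S_{i-1})-e_1/B\big].
\]
The last term is bounded independently of $T_i$, by monotonicity of $V$ and \eqn{eq:eigs}. By \eqn{eq:burst}, $|\tilde\theta(S_i)|\ge S_i^{1/2-\varepsilon}$ for large $T_i$.

Fix $T_i$ so that all three inequalities hold. The quantity $|\tilde\theta(S_i)|$ is a convex function of the noise values on $(S_{i-1},S_i]$. Its maximum over the cube $|w|\le1$ is therefore attained with values $\pm1$. Fix such values and continue with $i+1$.
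\end{pf}

\begin{theorem}[Matching lower bounds]
\label{thm:lower}
Consider DF$^1$ with any $\mu\in(0,1)$, or any other rank-one DF rule, with $n=2$ and $R(0)=I$. There are constants $c,\gamma_0,C_0>0$, depending only on $\beta$, with the following property. For every integer $s\ge2$ and every $0<\gamma\le\gamma_0s$, there are data such that
\begin{itemize}
\item[(i)] they are PE of order $s$ and level $\gamma$, with $1/c\le|\phi(t)|^2\le c$ and $P(t)\le2I$ for all $t$;
\item[(ii)] they are $\varepsilon$-critical for $\varepsilon=C_0\sqrt{\gamma/s^3}<1/2$.
\end{itemize}
There are also data satisfying (i) for which $E(t)\ge t^{-1/2-\varepsilon}$ for all large $t$.
\end{theorem}
\begin{pf}
Take the constants of Lemma \ref{lm:design}. Let $N$ be the largest multiple of $4$ not exceeding $N_*=\sqrt{bs^3/\gamma}$. Since $N_*\ge s\sqrt{b/\gamma_0}$, a small enough $\gamma_0$ ensures that $N\ge\max\{s,N_*/2\}$ and that $N$ is large enough for Lemma \ref{lm:design} and Proposition \ref{prop:burst}. The lemma gives (i). The proposition gives the other assertions, because
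\[
\frac{2C_B}{N}\le\frac{4C_B}{\sqrt b}\sqrt{\frac{\gamma}{s^3}}.
\]
Set $C_0=4C_B/\sqrt b$, and reduce $\gamma_0$ if necessary so that $\varepsilon<1/2$.
\end{pf}

\begin{remark}
Theorem \ref{thm:upper} applies with $a=1/2$ to all data satisfying (i). By \eqn{eq:eta}, $\varepsilon/\eta$ is then bounded by a constant depending only on $\beta$. The dependence of all three exponents on both $\gamma$ and $s$ is thus determined up to that factor. The last assertion of Theorem \ref{thm:lower} also shows that the power $2$ in $\sum_tE^2(t)<\infty$ cannot be replaced by a smaller power valid for all bounded PE data.
\end{remark}

\begin{remark}
By linearity, any nonzero multiple of the noise makes the estimate unbounded, from every initial estimate. The noise can even be a constant sensor offset. Indeed, since $w(t)=\pm1$, replacing $(\phi(t),w(t))$ by $(w(t)\phi(t),1)$ changes neither $R(t)$, the PE condition, nor \eqn{eq:error}. In contrast, \eqn{eq:adj1} gives $\sum_jh^2(j)\le1/a$, so zero-mean white noise produces a bounded error variance on the same data.
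\end{remark}

\begin{remark}
The construction extends to $n>2$. Choose $r_*$ with $\beta(r_*)=0$, and insert the samples $\sqrt{r_*}e_3,\dots,\sqrt{r_*}e_n$ after every original sample. They change neither $R$ nor the first two error components. The resulting data are PE of order $(n-1)s$ and level $\min\{\gamma,r_*s\}$, and are $\varepsilon'$-critical for every $\varepsilon'>\varepsilon$.
\end{remark}

Table \ref{tab:summary} collects the results. The upper bounds apply to DF$^1$ by Lemma \ref{lm:LB}, and the lower bounds hold for infinitely many $t$.

\begin{table}[t]
\renewcommand*{\arraystretch}{1.3}
\centering
\caption{Performance with bounded PE data}
\label{tab:summary}
\begin{tabular}{lllll}
\hline
Algorithm&Error $E$&Overshoot $M$&Noise gain $\Gamma$&Source\\
\hline
No forgetting&$O(1/t)$&Bounded&Bounded&Remark \ref{rem:good}\\
EF and \cite{ShinLee}&Exponential&Bounded&Bounded&Remark \ref{rem:good}\\
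DF$^1$, all data&$O(t^{-\eta})$&$O(t^{1/2-\eta})$&$O(t^{1/2-\eta})$&Theorem \ref{thm:upper}\\
DF$^1$, critical data&$\ge t^{-\varepsilon}$&$\ge t^{1/2-\varepsilon}$&$\ge t^{1/2-\varepsilon}$&Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\section{Sinusoidal Example}
\label{sec:sin}

The data in Lemma \ref{lm:design} are adjusted to the covariance at every step. For DF$^1$ this adjustment is unnecessary. Two fixed waveforms suffice, even in the presence of a small arbitrary perturbation.

\subsection{Example Setup}

Consider DF$^1$ with $n=2$. Put $m=\mu/(1-\mu)$ and $\omega=2\pi/N$. In block $k$, let
\begin{equation}
\label{eq:sin}
\phi(t)=\begin{bmatrix}\sin\omega t\\2-\sigma_k\sin2\omega t\end{bmatrix}+\chi(t),\qquad|\chi(t)|\le N^{-4}.
\end{equation}
The perturbation $\chi$ is otherwise arbitrary, and may be zero. For $N\ge8$ and $\chi=0$, the sum of $\phi\phi^T$ over a block is $\operatorname{diag}(N/2,9N/2)$. Every window of length $2N$ contains a block. By the triangle inequality, the perturbed data are therefore PE of order $2N$ and level $N/8$, whatever the signs.

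\subsection{Example Results}

The main task is to keep the direction in which information accumulates, described by $\tau$, from drifting.

\begin{lemma}
\label{lm:sin}
There are an absolute constant $\tau_0\in(0,1/4]$ and a constant $B=B(\mu)$ such that the following holds for $N$ sufficiently large in terms of $\mu$. If a block of \eqn{eq:sin} starts with $\Lambda\ge N^4$ and
\begin{equation}
\label{eq:box}
|\tau|\le\tau_0,\qquad|\rho-4m|\le N^{-1/2},
\end{equation}
then it is $B$-regular, and \eqn{eq:box} holds at its end.
\end{lemma}
\begin{pf}
Number the times of the block $1,\dots,N$. Write $\sigma$ for its sign and $\bar\tau=\tau(0)$. Implied constants depend only on $\mu$. For $|\tau|\le1/2$, define the $N$-periodic sequences
\[
\psi_\tau(t)=2-\sigma\sin2\omega t-\tau\sin\omega t,\qquad
z_\tau(t)=\frac{\sin\omega t}{\psi_\tau(t)},\qquad
\rho_\tau(t)=\sum_{j\ge0}\mu^{j+1}\psi_\tau^2(t-j).
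\]
Then $1/2\le\psi_\tau\le7/2$, and
\begin{equation}
\label{eq:periodic}
\rho_\tau(t)=\mu\rho_\tau(t-1)+\mu\psi_\tau^2(t)=m\psi_\tau^2(t)+O(N^{-1}).
\end{equation}

\emph{Step 1: bounds within the block.} Suppose that, before a step, $\Lambda\ge N^4/2$, $|\tau|\le1/2$ and $m/5\le\rho\le13m$. Then $r$ lies between positive constants and $\beta=O(1)$. By Eqns.~(\ref{eq:kk}), (\ref{eq:Pphi}) and (\ref{eq:coords}), $\Lambda$ changes by $O(1)$, $\tau$ changes by $O(N^{-4})$, and
\begin{equation}
\label{eq:fast}
\rho_+=\mu\rho+(1-\mu)m\psi^2+O(N^{-4}),\qquad\beta\psi^2=\rho_+-\rho+O(N^{-4}).
\end{equation}
Since $m\psi^2$ is within $O(N^{-4})$ of $[m/4,49m/4]$, we have $\rho_+\in[m/5,13m]$. By induction, the three bounds hold throughout the block.

It follows that $\tau(t)-\bar\tau$, $\psi(t)-\psi_{\bar\tau}(t)$ and $z(t)-z_{\bar\tau}(t)$ are all $O(N^{-3})$. This proves (R1)--(R3). Since $\psi_{\bar\tau}(0)=2$, comparing \eqn{eq:fast} with \eqn{eq:periodic} gives
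\begin{equation}
\label{eq:transient}
\rho(t)-\rho_{\bar\tau}(t)=O(\mu^tN^{-1/2}+N^{-3}).
\end{equation}
In particular, $\rho(N)=4m+O(N^{-1})$, which is the required condition on $\rho$.

\emph{Step 2: changes over the block.} By \eqn{eq:df},
\[
\Lambda(N)-\Lambda(0)=\sum_{t=1}^N\beta\phi_1^2,\qquad
\Lambda(N)[\tau(N)-\bar\tau]=\sum_{t=1}^N\beta\phi_1(\phi_2-\bar\tau\phi_1).
\]
By Step 1, these sums equal $\sum_tF(t)[\rho(t)-\rho(t-1)]+O(N^{-2})$, with $F=z_{\bar\tau}^2$ and $F=z_{\bar\tau}$, respectively. In both cases $F(0)=F(N)=0$, so
\begin{equation}
\label{eq:parts}
\sum_{t=1}^NF(t)[\rho(t)-\rho(t-1)]=-\sum_{t=1}^N\rho(t-1)[F(t)-F(t-1)].
\end{equation}
The increments of $F$ are $O(N^{-1})$. By \eqn{eq:transient}, replacing $\rho$ by $\rho_{\bar\tau}$ changes either side by $O(N^{-3/2})$.

\emph{Step 3: growth or decay of $\Lambda$.} Regard $\psi_\tau$ and $z_\tau$ as smooth functions of $\vartheta=\omega t\in[0,2\pi]$. Eqns.~(\ref{eq:periodic}) and (\ref{eq:parts}) give
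\[
\Lambda(N)-\Lambda(0)=mG(\bar\tau)+O(N^{-1}),\qquad
G(\tau)=-\oint\psi_\tau^2\,d(z_\tau^2)=2\oint\sin^2\vartheta\,\frac{d\psi_\tau}{\psi_\tau}.
\]
Using $2\sin^2\vartheta=1-\cos2\vartheta$ and $\oint d\psi_0/\psi_0=0$, we find
\[
\sigma G(0)=2\int_0^{2\pi}\frac{\cos^22\vartheta}{2-\sigma\sin2\vartheta}\,d\vartheta\ge\frac{2\pi}3>2.
\]
The function $G$ is continuous and does not depend on $\mu$ or $N$. Choose $\tau_0\le1/4$ so that $\sigma G(\tau)\ge2$ for $|\tau|\le\tau_0$ and both signs. Then (R4) holds for large $N$.

\emph{Step 4: confinement of $\tau$.} Step 2 gives $\Lambda(N)[\tau(N)-\bar\tau]=f(\bar\tau)+O(N^{-3/2})$, where
\[
f(\tau)=\sum_{t=1}^Nz_\tau(t)[\rho_\tau(t)-\rho_\tau(t-1)].
\]
Shifting time by $N/2$ preserves $\psi_0$ and reverses the sign of $z_0$, so $f(0)=0$. Next,
\[
\rho_\tau(t)-\rho_\tau(t-1)=(1-\mu)\sum_{j\ge1}\mu^j[\psi_\tau^2(t)-\psi_\tau^2(t-j)].
\]
By periodicity,
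\[
f(\tau)=(1-\mu)\sum_{j\ge1}\mu^j\sum_{t=1}^N\psi_\tau^2(t)[z_\tau(t)-z_\tau(t+j)].
\]
Since $\partial_\tau\psi_\tau^2=-2z_\tau\psi_\tau^2$ and $\partial_\tau z_\tau=z_\tau^2$, termwise differentiation gives
\[
f'(\tau)=-(1-\mu)\sum_{j\ge1}\mu^j\sum_{t=1}^N\psi_\tau^2(t)[z_\tau(t)-z_\tau(t+j)]^2.
\]
Keep only $j=1$, and note that $z_\tau(0)=0$ and $z_\tau(N/4)\ge2/5$. The Cauchy--Schwarz inequality yields $f'(\tau)\le-\mu(1-\mu)/(25N)$.

If $\tau_0/2\le|\bar\tau|\le\tau_0$, then $f(\bar\tau)$ dominates the $O(N^{-3/2})$ error, so $\tau(N)-\bar\tau$ has the sign opposite to $\bar\tau$. For every $\bar\tau$, the change is $O(N^{-3})$ by Step 1. Hence $|\tau(N)|\le\tau_0$ in all cases.
\end{pf}

\begin{theorem}[DF$^1$ with sinusoidal data]
\label{thm:sin}
For every $\mu\in(0,1)$ there are constants $N_1,C_1,a>0$ with the following property. Let $N\ge N_1$ be a multiple of $4$, let $R(0)=\operatorname{diag}(N^4,4m)$, and let the data be given by \eqn{eq:sin}.
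\begin{itemize}
\item[(i)] If all signs are $+1$, then $E(t)\ge t^{-1/2-C_1/N}$ for all large $t$.
\item[(ii)] For some sequence of signs, which may depend on $\chi$, the data are $(C_1/N)$-critical.
\end{itemize}
In both cases, $R(t)\ge aI$ for all $t$.
\end{theorem}
\begin{pf}
The initial matrix satisfies \eqn{eq:box}. By Lemma \ref{lm:sin} and induction, \eqn{eq:sin} is a $B$-regular design with $S_0=0$. Apply Proposition \ref{prop:burst} and \eqn{eq:eigs}.
\end{pf}

\begin{remark}
Any initial matrix can be written as $R(0)=W\operatorname{diag}(N^4,4m)W^T$ with $W$ invertible. The data $W\phi(t)$ then produce the information matrices $WR(t)W^T$ and the errors $W^{-T}\tilde\theta(t)$. Assertions (i) and (ii) therefore hold for these data, with $C_1$ doubled.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With two or more parameters, bounded PE data and a bounded covariance give DF$^1$ neither uniform stability nor robustness to bounded noise. In the setting of Theorem \ref{thm:lower}, its worst-case overshoot and noise gain have growth exponent $1/2-\Theta(\sqrt{\gamma/s^3})$, and its worst-case noise-free error has decay exponent $\Theta(\sqrt{\gamma/s^3})$. The upper bound on the information matrix, which \cite{ShinLee} motivates by the ability to adapt, therefore also protects against noise, and cannot simply be dropped from the robustness theorem of \cite{GFRLS}. These are worst-case results for open-loop data, and the bursts use increasingly long intervals between switches. The exact constants in the exponents are not determined here.

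\end{document}
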